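# Query Models versus Data Models for Range Counting: The Optimal Conversion Exponent Is 2/d

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned systems answer range aggregate queries in two ways. A *data model* represents a distribution over records, while a *query model* maps queries directly to answers. NeuroSketch is built on the premise that a query model can be compact even when no data model is. We determine to what extent this is true for COUNT queries over any fixed number $d\ge2$ of attributes. First, every query model with worst-case normalized error $\varepsilon$ can be converted into a generative data model with error $O(\varepsilon^{2/d}\log^2(1/\varepsilon))$. The overhead is polynomial in $\log(1/\varepsilon)$ and the bit length of an attribute. Second, the exponent $2/d$ is optimal. Unless the polynomial hierarchy collapses, for every $\gamma\in(0,1)$ there are distributions with neural query models of error $\varepsilon$ and size $\mathrm{polylog}(1/\varepsilon)$, but no generative model of polylogarithmic size with average error $\varepsilon^{2/d+\gamma}$. For black-box conversions, the exponent is optimal unconditionally.

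## 1 Introduction

Approximate answers to range aggregate queries (RAQs) are used throughout analytics and query optimization. Consider a provider of location data whose customers ask how many visits fall in a given region and time window. The provider could release a model of its records, as DBEst [1] and DeepDB [2] do. It could instead release a network trained to output the counts, as NeuroSketch [3] does.

Zeighami, Shahabi and Sharan [3] argue for the second option. Their reason is that query answers may have patterns that the data as a whole lacks. They support it with experiments and with an upper bound on the size of a neural query model.

This evidence leaves the premise itself open. A data model need not reproduce the database. It only has to describe *some* distribution with nearly the same query answers, and a compact description of the answers might always yield a compact description of such a distribution. Counting bits cannot decide the matter, since an unrestricted decoder can recover a suitable distribution from a query model by linear programming. The question concerns models that are both small and fast, and it requires comparing against every possible data model.

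We answer this question for COUNT queries. The answer is an exponent that depends only on the dimension. Our contributions, for every fixed $d\ge 2$, are:

- **A conversion.** Any query model with worst-case error $\varepsilon$ yields a synthetic database with error $O(\varepsilon^{2/d}\log^2(1/\varepsilon))$. Each record is computed on its own, from a number of model evaluations that is polylogarithmic in $1/\varepsilon$ and the domain size.
- **A matching separation.** Unless the polynomial hierarchy collapses, any larger exponent can require a data model superpolynomially larger than the query model. This holds for every generative architecture, even with full access to the data during training.
- **Hardness of better conversions.** Achieving a larger exponent from a given query model is #P-hard. For black-box conversions it requires $\varepsilon^{-\Omega(1)}$ evaluations or stored bits, unconditionally.

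Sec. 2 defines the problem and Sec. 3 states the bounds. Secs. 4 and 5 prove them, with technical lemmas proved in Appendix A. Sec. 6 covers related work and Sec. 7 concludes.

## 2 Problem Definition

**Problem Setting.** A record has $d$ attributes of $b$ bits each, so it lies in $[N]^d$, where $N=2^b$ and $[N]=\{1,\dots,N\}$. A query is a box $R$, a product of $d$ nonempty intervals. The *query function* of a distribution $\chi$ is $f_\chi(R)=\chi(R)$. We identify a database $D$ with its empirical distribution, so $f_D$ is COUNT divided by the data size. For a function on boxes, $\|\cdot\|_\infty$ is its maximum absolute value and $\|\cdot\|_1$ is its average absolute value.

**Two Kinds of Model.** A *query model* is a Boolean circuit $\hat f$ that maps the endpoints of a box to a number. Its error is $\|\hat f-f_\chi\|$.

A *data model* is a Boolean circuit $G$ that maps uniformly random bits to a record. Its error is $\|f_G-f_\chi\|$, where $f_G(R)=\Pr[G\in R]$. Samples, histograms, Gaussian mixtures, sum-product networks and deep generative models are all of this form at finite precision. We do not require $f_G$ to be efficiently computable.

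The size of either model is its number of gates, which bounds both storage and evaluation time up to a logarithmic factor. Circuits and ReLU networks with fixed-point weights simulate each other with polynomial overhead. In one direction, a circuit performs the forward pass. In the other, ReLU units extract the input bits using $\mathbf 1[x\ge c]=(x-c+1)_+-(x-c)_+$ for integers $x,c$, and compute AND as $(u+v-1)_+$.

**Problem 1.** *Suppose $\chi$ has a query model of size $S$ and $\infty$-norm error $\varepsilon$. What error can be guaranteed for a data model of size $\mathrm{poly}(S,b,\log(1/\varepsilon))$?*

**Notation.** Logarithms are to base 2. Hidden constants may depend on $d$ and, in lower bounds, on $\gamma$. The norm of a signed measure is its total absolute mass.

## 3 Conversion and Separation Bounds

### 3.1 Theorem Statements

**Theorem 3.1 (Conversion).** *Fix $d\ge2$. There is a deterministic algorithm with the following property. Let $0<\varepsilon\le 1/2$, and let $\hat f$ be any function with $\|\hat f-f_\chi\|_\infty\le\varepsilon$ for some distribution $\chi$. Given $b$, $\varepsilon$ and calls to $\hat f$, the algorithm defines a database $D$ of $M\le1/\varepsilon$ records, with $M$ a power of two, such that*
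$$\|f_D-f_\chi\|_\infty=O\big(\varepsilon^{2/d}\log^2(1/\varepsilon)\big).$$
*On input $t\in[M]$ it computes the $t$-th record with $O((b+\log\frac1\varepsilon)\log^4\frac1\varepsilon)$ calls and $\mathrm{poly}(b,\log\frac1\varepsilon)$ further time.*

Choosing $t$ at random turns a query model of size $S$ into a data model of size $S\cdot\mathrm{poly}(b,\log(1/\varepsilon))$.

**Theorem 3.2 (Separation).** *Fix $d\ge2$ and $\gamma\in(0,1)$. There are parameters $b=\Theta(k)$ and $\varepsilon=2^{-\Theta(k)}$, indexed by large integers $k$, for which the following hold with $\delta=\varepsilon^{2/d+\gamma}$.*

*(a) Size. Unless the polynomial hierarchy collapses, there are distributions $\chi_k$ that have query models of size $\mathrm{poly}(k)$ and $\infty$-norm error at most $\varepsilon$, but no family of data models of size $\mathrm{poly}(k)$ and 1-norm error at most $\delta$.*

*(b) Time. Suppose a randomized polynomial-time algorithm, given any query model of $\infty$-norm error at most $\varepsilon$, outputs a record whose distribution has 1-norm error at most $\delta$. Then $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$.*

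*(c) Black-box access. Consider any randomized procedure, of unlimited running time, that outputs a record using an advice string of at most $2^{k/3}$ bits and at most $2^{k/3}$ calls to a function $\hat f$. There are $\chi$ and $\hat f$ with $\|\hat f-f_\chi\|_\infty\le\varepsilon$ on which its 1-norm error exceeds $\delta$ for every advice string.*

### 3.2 Implications

**The Advantage Begins at Three Attributes.** For $d=2$, a generator can match any query model up to polylogarithmic factors in size and error. For $d=3$, error about $\varepsilon^{2/3}$ is always affordable, while error $\varepsilon^{0.67}$ can cost superpolynomially more under the assumption in (a).

**Size of the Gap.** A sample of $O(\delta^{-2})$ records is a data model, so the required size is never more than $\varepsilon^{-O(1)}$. Sec. 5.3 shows that it is $\varepsilon^{-\Omega(1)}$ under an exponential hardness assumption.

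**Consistent Estimators.** Call a query model *consistent* if it is exactly the query function of some distribution. Such a model yields a data model of polynomial size and negligible extra error, by drawing a record one bit at a time from conditional probabilities. So (a) also rules out small consistent query models.

**An Assumption Is Needed in (a).** Given $\hat f$, an exponential-time algorithm can find a distribution closest to it in $\infty$-norm by linear programming. It can then round the masses to multiples of $2^{-bd-\lceil\log(1/\varepsilon)\rceil}$ and output the $t$-th record of the resulting database. If $\mathrm{EXP}\subseteq\mathrm{P/poly}$, this gives a polynomial-size data model with error $3\varepsilon$. Proving (a) unconditionally for $d\ge3$ and small $\gamma$ would therefore prove $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.

## 4 From Query Models to Data Models

### 4.1 Overview

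Let $m$ be the largest power of two with $m^d\le1/\varepsilon$. Put $M=m^d$ and $L=\log M$. Theorem 3.1 is trivial if $m=1$, so assume $m\ge2$. We scale all masses by $M$, so that $M\hat f$ has error at most 1. In this section and its proofs, an *estimate* is a deterministically computed value within $O(1)$ of its target.

We arrange the data along a line with $M$ positions, one for each synthetic record. We then fill in each column separately, so that it has the correct joint distribution with the position. Finally we show that these separate columns preserve the mass of every box up to $O(m^{d-2}L^2)$.

### 4.2 Details

**Searching with Estimates.** Let $h$ be a nondecreasing function on $\{0,\dots,n\}$ with $h(0)=0$ and increments $O(1)$. Define $\mathrm{search}_h(\tau)$ by bisection from the pair $(0,n)$. The midpoint replaces the lower end if its estimate is at most $\tau$, and replaces the upper end otherwise. When the ends are adjacent, return the lower one.

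**Lemma 4.1 (Search).** *For $\tau\ge0$, $\mathrm{search}_h(\tau)$ is nondecreasing in $\tau$, and $h(\mathrm{search}_h(\tau))=\min(\tau,h(n))+O(1)$.*

This lets us replace attribute values by approximate ranks.

**Lemma 4.2 (Normalization).** *At the cost of an additive $O(1)$ in the final scaled error, we may replace $M\chi$ by a measure $\mu$ of mass $M$ on $[M]^d$ in which each value of each attribute has mass $O(1)$. Estimating the $\mu$-mass of a box, or translating a record back to $[N]^d$, takes $O(b+L)$ calls to $\hat f$.*

**Ordering the Data.** We define nested cells, starting from $C_\emptyset=[M]^d$. Given $a\in[m]^{i-1}$, let $h(y)=\mu(C_a\cap\{x_i\le y\})$ and set
$$s_a(0)=0,\qquad s_a(j)=\mathrm{search}_h(jm^{d-i})\ \ (0<j<m),\qquad s_a(m)=M.$$
The children of $C_a$ are $C_{aj}=C_a\cap\{s_a(j-1)<x_i\le s_a(j)\}$ for $j\in[m]$. By Lemma 4.1 and induction on $i$, the first $j$ children have total mass $jm^{d-i}+O(1)$.

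Number the $M$ cells at depth $d$ lexicographically, and let $t(x)$ be the number of the cell containing $x$. Let $\omega$ be the image of $\mu$ under $x\mapsto(t(x),x)$. For $\tau<M$, the set $\{x:t(x)\le\tau\}$ is a disjoint union of at most $d$ boxes, one for each base-$m$ digit of $\tau$. Hence
$$\omega(t\le\tau)=\tau+O(1).\tag{1}$$
These boxes are found by $O(1)$ searches. So for any interval $J$, we can estimate $\omega(t\le\tau,\ x_i\in J)$ from $O(L)$ box estimates for $\mu$.

**Filling the Columns.** The next lemma turns these estimates, which may contradict one another, into an actual column.

**Lemma 4.3 (One Column).** *For each attribute $i$ there is a sequence $y_i(1),\dots,y_i(M)\in[M]$ such that, for all intervals $I,J$,*
$$\big|\#\{t\in I:y_i(t)\in J\}-\omega(t\in I,\ x_i\in J)\big|\le\eta,\qquad\eta=O(L^2).\tag{2}$$
*Each entry is computed from $O(L^3)$ estimates of the form $\omega(t\le\tau,\ x_i\in J)$.*

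The $t$-th synthetic record is $y(t)=(y_1(t),\dots,y_d(t))$. Although (2) involves one column at a time, the nested order makes it control all columns together.

**Lemma 4.4 (Joining Columns).** *For every box $R$, $\ |\#\{t:y(t)\in R\}-\mu(R)|=O(\eta\,m^{d-2})$.*

### 4.3 Completing the Proof of Theorem 3.1

Translate the records back to $[N]^d$. After division by $M$, Lemmas 4.2–4.4 bound the error by $O(L^2/m^2)$. Since $m>\varepsilon^{-1/d}/2$ and $L\le\log(1/\varepsilon)$, this is the stated bound. A record needs $O(L^3)\cdot O(L)\cdot O(b+L)$ calls. All other work is arithmetic on numbers of $O(b+L)$ bits. ∎

## 5 Data That Is Easy to Query and Hard to Generate

### 5.1 Overview

Let $V(z,w)\in\{0,1\}$ be a predicate on instances $z\in\{0,1\}^k$ and candidates $w\in[2^k]$. Let $p(z)=\sum_wV(z,w)$ be the number of witnesses for $z$. Each attribute of a record will carry a common instance $z$ and an additive share of $p(z)$.

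The variance of a sum is determined by pairwise marginals. So a generator that matches all *pairs* of attributes must produce shares that add up to about $p(z)$. In contrast, we design the shares so that range counts on any $d-1$ attributes are easy to compute.

We then prefix each attribute with $\ell$ random bits, called its pad. A query depends on what follows a pad only for records whose pad matches one of its endpoints. This happens for two attributes with probability about $2^{-2\ell}$, and for all $d$ with probability about $2^{-d\ell}$. These two scales give the exponent $2/d$.

### 5.2 Construction

Let $K$ be a large constant divisible by $d$, chosen below, and let $k$ be sufficiently large. Put
$$\ell=K^2k/d,\qquad\theta=2^{-(K+1)k},\qquad\sigma=\theta^{-4d},\qquad\Lambda=8d,\qquad\varepsilon=2^{k-d\ell}.$$

**Sharing One Witness.** Let $\rho$ be the Gaussian measure on the hyperplane $\{y\in\mathbb R^d:\sum_jy_j=0\}$ with density proportional to $\exp(-\|y\|_2^2/2\sigma^2)$. Let $\rho_j$ be its translate by the $j$-th unit vector. For $a\in\{0,1\}^d$, put $\xi_j=1-a_j/\theta$ and
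$$c_j(a)=(1-\xi_j)\prod_{i<j}\xi_i\quad(j<d),\qquad c_d(a)=\prod_{i<d}\xi_i,\qquad\rho^a=\sum_{j=1}^dc_j(a)\rho_j.$$
The sum of the $c_j$ telescopes to 1, and $|c_j|\le\theta^{-d}$. Thus $\rho^a$ is a signed measure of total mass 1 on the hyperplane $\sum_jy_j=1$.

**Lemma 5.1 (Sharing).**

*(i) Each $\rho^a$ is nonnegative on $\Omega=\{y:\max_j|y_j|\le\sigma^{3/2}\}$. Let $\bar\rho^a$ and $\bar\rho$ be the normalized restrictions of $\rho^a$ and $\rho$ to $\Omega$. They differ from $\rho^a$ and $\rho$ by at most $\beta=e^{-\sigma/10}$ in norm.*

*(ii) Let the $a_j$ be independent Bernoulli$(\theta)$ bits. Let $S\subset[d]$ and $l\in[d]\setminus S$. Let $E$ be an event that fixes $a_j=0$ for all $j\in S$, and possibly fixes other bits, but not $a_l$. Then $\mathbb E[\rho^a\mid E]$ and $\rho$ have the same projection to the coordinates in $S$.*

**The Distribution $\chi_V$.** A record is drawn as follows.

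1. Draw $z$ uniformly.
2. Independently for each $w\in[2^k]$, draw $a^w\in\{0,1\}^d$ with independent Bernoulli$(\theta)$ bits. Draw $y^w$ from $\bar\rho^{a^w}$ if $V(z,w)=1$, and from $\bar\rho$ otherwise.
3. Put $y=\sum_wy^w$. The *share* of attribute $j$ is $Y_j=\lfloor\Lambda y_j\rfloor$.
4. The *list* $W_j$ consists of the $K$ largest elements of $\{w:a_j^w=1\}$ in decreasing order, completed with zeros if there are fewer.
5. Draw independent uniform $\ell$-bit pads $u_1,\dots,u_d$. Attribute $j$ is the concatenation $(u_j,z,W_j,Y_j)$, with the most significant field first.

Every record satisfies
$$\Big|\sum_jY_j-\Lambda p(z)\Big|\le d.\tag{3}$$
Also $|y_j|\le2^k\sigma^{3/2}\le\sigma^2$, so a share can be stored with a fixed offset in $O(Kk)$ bits. Let $s$ be the number of bits after the pad, and let $b=\ell+s$. Then $s\le C_dKk$ with $C_d$ depending only on $d$. Moreover $s\ge2k$ and $2^s\ge\Lambda2^k$. Since $d\ell=K^2k$, we can fix $K$ so that
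$$\gamma d\ell\ge(10d+10)s.$$
This gives $\ell\ge5s$ and, for $\delta=\varepsilon^{2/d+\gamma}$,
$$N^2\delta\le2^{2s+2k-\gamma d\ell}\le2^{-(10d+7)s}.\tag{4}$$

**Lemma 5.2 (Easy to Query).** *A deterministic algorithm, using $\mathrm{poly}(k)$ time and $O(1)$ evaluations of $V$ per query, computes a function $\hat f_V$ with $\|\hat f_V-f_{\chi_V}\|_\infty\le\varepsilon/2$.*

For an arbitrary record, let $z_j$ and $Y_j$ be the instance and share fields of attribute $j$. Its *decoding* is the pair $(z_1,v)$, where $v$ is an integer nearest to $\Lambda^{-1}\sum_jY_j\mathbf 1[z_j=z_1]$.

**Lemma 5.3 (Decoding).** *Let $Q$ be any distribution with $\|f_Q-f_{\chi_V}\|_1\le2\delta$. For every $z$, a record from $Q$ decodes to $(z,p(z))$ with probability at least $\frac342^{-k}$. It decodes to some $(z,v)$ with $v\ne p(z)$ with probability at most $\frac182^{-k}$.*

Both lemmas leave a factor of 2 to spare. So $\chi_V$ may be replaced by a database whose query function is within $\varepsilon^2$ of $f_{\chi_V}$. The sampling bound of [3] provides one with $\varepsilon^{-O(1)}$ records.

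### 5.3 Completing the Proof of Theorem 3.2

**Part (a).** Let $V$ be computable in polynomial time. Lemma 5.2 gives query models of size $\mathrm{poly}(k)$. Let $G$ be a data model with 1-norm error at most $\delta$.

We use the Goldwasser–Sipser theorem [4]: the promise problem of deciding whether a circuit accepts at least a $q$ fraction of its inputs, or at most a $q/2$ fraction, has a polynomial-time Arthur–Merlin protocol. Apply it to the seeds on which the output of $G$ decodes to $(z,v)$, with $q=\frac342^{-k}$. By Lemma 5.3, this is a protocol for the statement $v=p(z)$. Amplifying it and fixing Arthur's coins gives a nondeterministic circuit of size $\mathrm{poly}(|G|,k)$ that accepts exactly the pairs $(z,p(z))$.

Now let $V(z,w)$ say that $w$ encodes a satisfying assignment of the formula encoded by $z$, and take $v=0$. Polynomial-size data models would give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which collapses the polynomial hierarchy by Yap's theorem [5].

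The same argument has an exponential form. Suppose that, for some polynomial-time $V$, the set $\{(z,p(z))\}$ needs nondeterministic circuits of size $2^{\Omega(k)}$. Then $|G|\ge2^{\Omega(k)}=\varepsilon^{-\Omega(1)}$.

**Part (b).** Given a formula on $k$ variables, let $V(z,w)$ be its value on the assignment encoded by $w$, regardless of $z$. Build a circuit for $\hat f_V$, run the assumed algorithm, and decode its output. By Lemma 5.3, we obtain the number of satisfying assignments with probability at least $3/4$.

**Part (c).** Choose $V$ at random. Independently for each $z$, with probability $1/2$ there is no witness, and otherwise there is one uniformly random witness. Fix an advice string. Call it *good* for $V$ if the procedure, calling $\hat f_V$, has 1-norm error at most $\delta$ for $\chi_V$.

Run the procedure $r=\lfloor2^{k/2}\rfloor$ times independently. By Lemma 5.2, the runs probe $V$ at most $2^k/10$ times in total. Let $A$ be the event that the outputs decode to correct pairs $(z,p(z))$ with $r$ distinct instances. When the advice is good, Lemma 5.3 gives
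$$\Pr[A\mid V]\ge\big(\tfrac34(1-r2^{-k})\big)^r\ge0.7^r.$$

For an upper bound, condition on the coins and the probe answers, and let $F$ be the number of witnesses found. Distinct instances remain independent. Suppose $z$ received $u$ distinct probes and none found a witness. Then each value of $p(z)$ has conditional probability at most $1/(2-u2^{-k})\le1/1.9$. Hence $\Pr[A]\le\mathbb E[1.9^{F-r}]$.

Given the past, each probe finds a new witness with probability at most $2^{-k}$. So $\mathbb E[1.9^F]\le(1+0.9\cdot2^{-k})^{2^k/10}<2$. The advice is therefore good with probability at most $2(0.7\cdot1.9)^{-r}=2\cdot1.33^{-r}$. There are fewer than $2^{2^{k/3}+1}$ advice strings, so for some $V$ none is good. ∎

## 6 Related Work

**Learned Query Answering.** The distinction studied here is taken from [3], which gives upper bounds for neural query models under a Lipschitz assumption. Zeighami and Shahabi [6] bound the number of bits needed in the worst case over databases. Their decoders are unrestricted, so those bounds do not distinguish the two kinds of model. Hu et al. [7] prove learnability for selectivity estimators induced by probability measures, and Wu et al. [8] extend this to signed measures. Wang et al. [9] observe that learned estimators can violate basic consistency rules. To our knowledge, no earlier work gives a tight conversion bound or separates range query models from arbitrary generators.

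**Synthetic Data and Samplers.** In differential privacy, noisy answers are converted into synthetic data by linear programming, in time polynomial in the domain size [10, 11]. Theorem 3.1 needs only polylogarithmic time per record. The closest hardness results are those of Dwork et al. [11] and Ullman and Vadhan [12]. Under cryptographic assumptions, they show that private synthetic data can be hard to produce, in [12] even for two-way marginals. There the dimension grows, the obstacle is privacy, and small accurate synthetic databases do exist.

Kearns et al. [13] distinguish evaluators of distributions from generators, and Viola [14] studies the complexity of sampling input–output pairs. Separations between restricted classes of probabilistic circuits appear in [15]. Local repair has been studied for monotone functions [16] and for sampling sources [17].

**Techniques.** Our cell order is a discrete form of Rosenblatt's transformation [18]. The column construction uses the routing rule of wavelet trees [19], and a related tree underlies Wei and Yi's planar summary [20]. Treating cells cut in one coordinate separately from cells cut in two goes back to Overmars and Yap [21].

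The hard distribution was inspired by the use of secret sharing in Ishai et al. [22], where small sets of views can be simulated but pairwise consistency certifies a global fact. Locally simulatable proofs [23] use a similar idea. The Gaussian sharing in Lemma 5.1 provides what is needed here: computable range probabilities for shares of a #P quantity.

## 7 Conclusion

In fixed dimension $d\ge2$, a COUNT query model with worst-case error $\varepsilon$ yields a comparably small generator with error about $\varepsilon^{2/d}$. No larger exponent is possible for black-box conversions, nor in general unless the polynomial hierarchy collapses. Under that assumption, the premise behind NeuroSketch holds from three attributes onward. With two attributes, a query model gains at most polylogarithmic factors over a generator.

Three questions remain. Our conversion needs a worst-case guarantee, and we do not know the exponent when the query model is accurate only on average. Our generator does not compute its own range counts quickly, so the exponent for consistent query models may be smaller. Finally, the hard distributions are artificial and the bounds are asymptotic, so the size of the gap on real data is open.

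## A Proofs

By inclusion–exclusion, a box is a signed sum of at most $2^d$ orthants $\{x\le q\}$. It therefore suffices to treat orthants in Lemmas 4.2, 4.4 and 5.2.

### A.1 Proof of Search Lemma 4.1

Two searches agree until the first midpoint at which they branch differently. There the larger target takes the upper half, which proves monotonicity.

Let $y$ be the result. Either $y=0$ or the estimate at $y$ is at most $\tau$, so $h(y)\le\min(\tau,h(n))+O(1)$. Either $y+1=n$ or the estimate at $y+1$ exceeds $\tau$, so $h(y+1)\ge\min(\tau,h(n))-O(1)$. Finally, $h(y+1)-h(y)=O(1)$. ∎

### A.2 Proof of Normalization Lemma 4.2

Split each value of each attribute into $M$ consecutive subvalues, and spread the mass of every point of $M\chi$ uniformly. This gives a measure on $[NM]^d$ in which each attribute value has mass at most 1. A refined interval covers a run of original values completely and at most two others fractionally. So the mass of a refined box is a combination of at most $3^d$ original box masses, with known coefficients in $[0,1]$. It can be estimated with $O(1)$ calls.

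Let $h_i$ be the cumulative mass function of refined attribute $i$. Set $g_i(0)=0$, $g_i(M)=NM$, and $g_i(y)=\mathrm{search}_{h_i}(y)$ for $0<y<M$. By Lemma 4.1, each bucket $(g_i(y-1),g_i(y)]$ has mass $O(1)$. Let $\mu$ be the induced measure on tuples of bucket numbers. A box for $\mu$ corresponds to a refined box, which is found by at most $2d$ searches of $b+L$ steps.

Translate bucket $y$ back to the value $\max(1,\lceil g_i(y)/M\rceil)$. For $q\in[N]^d$, a translated record lies in $\{x\le q\}$ exactly when its bucket numbers are at most $q'$, where $q_i'=\max\{y:g_i(y)\le q_iM\}$. The masses $\mu(x\le q')$ and $M\chi(x\le q)$ differ by at most the mass of one bucket per attribute. ∎

### A.3 Proof of One Column Lemma 4.3

Consider the complete binary tree of dyadic intervals $v\subseteq[M]$, with children $v0$ and $v1$. Write $\omega_v(\tau)=\omega(t\le\tau,\ x_i\in v)$. By (1), its increments are $O(1)$. We route the rows $1,\dots,M$ down this tree, and $y_i(t)$ is the leaf that row $t$ reaches.

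**The Ideal Split.** At an internal node $v$, define $P_v^*$ on $[0,\infty)$ by $P_v^*(\omega_v(\tau))=\omega_{v0}(\tau)$. Interpolate linearly, and keep the function constant after $\omega_v(M)$. Since $\omega_v=\omega_{v0}+\omega_{v1}$ with both summands nondecreasing, this is well defined. Both $P_v^*(r)$ and $r-P_v^*(r)$ are nondecreasing and 1-Lipschitz.

Given $r\in[M]$, compute $\tau=\mathrm{search}_{\omega_v}(r)$ and round the estimate of $\omega_{v0}(\tau)$. By Lemma 4.1, this gives an integer $\tilde P_v(r)$ within a constant $C$ of $P_v^*(r)$. It uses $O(L)$ estimates.

**Repairing the Split.** To *clip* a number to an interval is to replace it by the nearest point of that interval. Set $P_v(0)=0$, and let $P_v(M)$ be $\tilde P_v(M)$ clipped to $[0,M]$. Continue by bisection. If $r$ is the midpoint of neighboring defined arguments $l<h$, let $P_v(r)$ be $\tilde P_v(r)$ clipped to
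$$\Big[\max\{P_v(l),\,P_v(h)-(h-r)\},\ \ \min\{P_v(h),\,P_v(l)+(r-l)\}\Big].$$
If $0\le P_v(h)-P_v(l)\le h-l$, this interval is nonempty, and the same inequality then holds on both halves. So all unit increments of $P_v$ are 0 or 1.

Suppose $P_v$ is within $C$ of $P_v^*$ at $l$ and $h$. Since $P_v^*$ is nondecreasing and 1-Lipschitz, the lower end of the interval is at most $P_v^*(r)+C$, and the upper end is at least $P_v^*(r)-C$. Clipping therefore keeps the error at most $C$. By induction, $|P_v-P_v^*|\le C$ on $\{0,\dots,M\}$. Evaluating $P_v$ follows one bisection path and uses $O(L^2)$ estimates.

**Routing.** Row $t$ starts at the root with rank $t$. A row of rank $r$ at $v$ moves to $v0$ with rank $P_v(r)$ if $P_v(r)-P_v(r-1)=1$. Otherwise it moves to $v1$ with rank $r-P_v(r)$. The rows reaching any node thus receive the ranks $1,2,\dots$ in their original order. Routing one row uses $O(L^3)$ estimates.

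Let $n_v(\tau)$ count the rows $t\le\tau$ that reach $v$. Then
$$n_{v0}=P_v(n_v),\qquad n_{v1}=n_v-P_v(n_v).$$
The same identities hold for the functions $\omega_v$, with $P_v^*$ in place of $P_v$. By the two Lipschitz properties, $\max_\tau|n_v-\omega_v|$ grows by at most $C$ per level. It is $O(1)$ at the root by (1), and hence $O(L)$ everywhere.

An interval $I$ is a difference of two prefixes, and $J$ is a disjoint union of at most $2L$ dyadic intervals. This gives (2). ∎

### A.4 Proof of Joining Columns Lemma 4.4

Let $\nu$ put unit mass on each pair $(t,y(t))$, and let $\lambda$ denote either $\nu$ or $\omega$. For $a\in[m]^i$, the *level-$i$ block* $B_a\subseteq[M]$ consists of the numbers of the $m^{d-i}$ depth-$d$ cells below $C_a$.

Fix $q\in[M]^d$. For $a\in[m]^{i-1}$, let $j(a)$ be the unique $j$ with $s_a(j-1)<q_i\le s_a(j)$. Define
$$T_i=\bigcup_{a\in[m]^{i-1}}\ \bigcup_{j<j(a)}B_{aj},\qquad U_i=\bigcup_{a\in[m]^{i-1}}B_{a\,j(a)},\qquad e_i=\mathbf 1[x_i\le q_i]-\mathbf 1[t\in T_i].$$

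Let $B_a$ be a level-$(i-1)$ block. The event $\{e_i\ne0,\ t\in B_a\setminus U_i\}$ is a union of two events of the form $\{t\in I,\ x_i\in J\}$. Both have $\omega$-mass zero, by the definition of the cells. So by (2), the event has $\lambda$-mass at most $2\eta$. Also by (2), $\lambda(t\in B_a\cap U_i)\le m^{d-i}+\eta$. Hence
$$\lambda(e_i\ne0,\ t\in B_a)\le m^{d-i}+3\eta,\tag{5}$$
$$\lambda(e_i\ne0,\ t\notin U_i)\le2\eta\,m^{i-1}\le2\eta\,m^{d-2}\qquad(i<d).\tag{6}$$

Expand $\mathbf 1[x\le q]=\prod_i(\mathbf 1[t\in T_i]+e_i)$, and divide the terms into three groups.

*Terms with factors $e_i$ and $e_j$, where $i<j$.* The set $U_i$ consists of $m^{j-2}$ blocks of level $j-1$. By (6) for $i$ and (5) for $j$,
$$\lambda(e_ie_j\ne0)\le2\eta\,m^{d-2}+m^{j-2}(m^{d-j}+3\eta)=O(\eta\,m^{d-2}),$$
where we take $\eta\ge1$. So these terms are small under both measures.

*Terms whose only such factor is $e_i$, where $i<d$.* By (6), we may restrict to $t\in U_i$. There $e_i=\mathbf 1[x_i\le q_i]$. The set $U_i$ consists of $m^{d-2}$ blocks of level $d-1$, and $\bigcap_{j\ne i}T_j$ meets each of them in an interval. By (2), the two integrals differ by $O(\eta\,m^{d-2})$.

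*The remaining two terms.* Their sum is $\mathbf 1[t\in\bigcap_{j<d}T_j]\cdot\mathbf 1[x_d\le q_d]$. The set $\bigcap_{j<d}T_j$ meets each of the $m^{d-2}$ blocks of level $d-2$ in an interval. So (2) bounds the difference by $\eta\,m^{d-2}$. ∎

### A.5 Proof of Sharing Lemma 5.1

**Part (i).** On the hyperplane $\sum_jy_j=1$, the density of $\rho_j$ is $e^{y_j/\sigma^2}$ times a positive function that does not depend on $j$. On $\Omega$ we have $|e^{y_j/\sigma^2}-1|\le2\sigma^{-1/2}=2\theta^{2d}$. Therefore
$$\sum_jc_je^{y_j/\sigma^2}\ge1-2d\theta^d>0.$$

Under $\rho$ or any $\rho_j$, each coordinate is Gaussian with mean 0 or 1 and variance at most $\sigma^2$. So the complement of $\Omega$ has mass at most $2de^{-\sigma/8}$. The part of $\rho^a$ outside $\Omega$ thus has norm at most $2d^2\sigma^{1/4}e^{-\sigma/8}$. Restricting and normalizing changes the measure by at most twice this amount, which is below $\beta$ for large $k$. The same bound holds for $\rho$.

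**Part (ii).** We claim that $\mathbb E[c_j\mid E]=0$ for all $j\in S$. If $j<d$, then $c_j$ has the factor $a_j/\theta$, which is zero on $E$. If $j=d$, then $l<d$, and $c_d$ has the factor $\xi_l$. Given $E$, this factor has mean zero and is independent of the others.

So $\mathbb E[\rho^a\mid E]$ is a combination of the $\rho_j$ with $j\notin S$, with coefficients summing to 1. Each of these has the same projection to $S$ as $\rho$. ∎

### A.6 Proof of Easy to Query Lemma 5.2

We compute $\chi_V(x\le q)$ to within $O(2^{-d\ell})$. This suffices for large $k$, since $\varepsilon=2^k2^{-d\ell}$.

**Splitting the Event.** Divide $\{x_j\le q_j\}$ into $K+3$ disjoint cases by comparing the fields of $x_j$ with those of $q_j$:

1. The pad is smaller.
2. The pad is equal and the instance is smaller.
3. The pad, the instance and the first $r-1$ list entries are equal, and entry $r$ is smaller. There is one such case for each $r\in[K]$.
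4. All fields before the share are equal, and the share is at most that of $q_j$.

Choosing a case for each attribute gives $O(1)$ events. Those in which no attribute is in case 1 prescribe all $d$ pads. They have total probability at most $2^{-d\ell}$, and we discard them. We also discard events in which an attribute is in case 4 with a nonzero $K$-th list entry. Each requires at least $K$ ones among that attribute's bits $a_j^w$, so it has probability at most $(2^k\theta)^K=2^{-d\ell}$.

Fix a remaining event. Let $l$ be an attribute in case 1, and let $S$ be the set of attributes in case 4. The pads are independent of everything else, and the conditions on them have explicit probabilities. If no attribute is in case 3 or 4, the only other condition is that $z$ lies in an interval, and we are done. Otherwise the event is empty or it fixes $z$.

**The Lists.** Each list condition is either unsatisfiable, which is easy to detect, or prescribes some of the bits $a_j^w$. In case 3 it prescribes $a_j^w$ for all $w$ from some threshold upward. In case 4 it prescribes all of them. In both cases fewer than $K$ prescribed bits are ones, and their positions appear in $q_j$.

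Together, the list conditions form an event $\bigcap_wE_w$, where $E_w$ fixes some bits of $a^w$ and leaves $a_l^w$ free. Its probability is $\theta^{n_1}(1-\theta)^{n_0}$ for known integers $n_0,n_1$. Repeated squaring computes this to any polynomial number of bits. If $S$ is empty, we are done.

**The Shares.** Given $z$ and $\bigcap_wE_w$, the vectors $y^w$ are independent. By Lemma 5.1(i), the law of $y^w$ is within $\beta$ of $\rho$ if $V(z,w)=0$, and within $\beta$ of $\mathbb E[\rho^{a^w}\mid E_w]$ if $V(z,w)=1$. Replacing all $2^k$ laws by these signed measures changes their convolution by at most
$$(1+\beta)^{2^k}-1\le2^{-d\ell}.$$

Let $H$ be the set of candidates listed by the attributes in $S$, so that $|H|\le dK$. If $w\notin H$, then $E_w$ fixes $a_j^w=0$ for all $j\in S$. By Lemma 5.1(ii), the measure for such a $w$ has the same projection to $S$ as $\rho$, *whatever the value of $V(z,w)$*.

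So the convolution has the same projection to $S$ as
$$\rho^{*2^k}\ *\ \mathop{\ast}_{w\in H:\,V(z,w)=1}\Big(\sum_j\mathbb E[c_j(a^w)\mid E_w]\,\Delta_j\Big),$$
where $\Delta_j$ is the point mass at the $j$-th unit vector. Writing this down takes at most $dK$ evaluations of $V$. It is a combination of at most $d^{dK}$ translates of one Gaussian, with explicit coefficients of magnitude $2^{O(k)}$.

**Numerical Evaluation.** The share conditions define an orthant in the coordinates $(y_j)_{j\in S}$. It remains to compute Gaussian orthant probabilities to $O(k)$ bits. After division by $2^{k/2}\sigma$, the Gaussian has covariance $I-\frac1d\mathbf 1\mathbf 1^{\mathsf T}$ on $S$. This matrix does not depend on $k$, and it is positive definite because $|S|<d$.

Center the Gaussian and restrict the integral to $[-k,k]^S$, which loses $e^{-\Omega(k^2)}$. On this cube, a Taylor polynomial of degree $O(k^2)$ approximates the density to within $e^{-k^2}$. Integrating it term by term over a box takes $\mathrm{poly}(k)$ time. ∎

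### A.7 Proof of Decoding Lemma 5.3

**From Average Error to Pairwise Marginals.** We first show that, on any two attributes, the marginals of $Q$ and $\chi_V$ differ by at most $2^{-4s}$ in norm.

Let $\alpha=2^{-5s}$. Call an interval *wide* if its left end is at most $\alpha N$ and its right end exceeds $(1-\alpha)N$. At least an $\alpha^2$ fraction of all intervals are wide. So we can choose wide intervals for the other $d-2$ attributes such that the average error over the remaining pair of intervals is at most $2\delta\alpha^{-2d}$. Let $B$ be the event that the other attributes lie in the chosen intervals. Let $\Psi$ be the two-attribute marginal of $Q-\chi_V$ restricted to $B$.

For $x>N/2$, the indicator of $\{x\}$ is the average of $\mathbf 1_{[c,x]}-\mathbf 1_{[c,x-1]}$ over $c\le N/2$. For $x\le N/2$, it is the average of $\mathbf 1_{[x,c]}-\mathbf 1_{[x+1,c]}$ over $c>N/2$. Each interval is used for at most four values of $x$, each time with coefficient $\pm2/N$. Applying this in both coordinates, and then using (4), gives
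$$\|\Psi\|\le\frac{64}{N^2}\sum_{I,J}|\Psi(I\times J)|\le128N^2\delta\alpha^{-2d}\le128\cdot2^{-7s}\le\alpha.$$

The pads are uniform and $\ell\ge5s$, so $\chi_V(B^c)\le2d\alpha$. Hence $Q(B^c)\le(2d+1)\alpha$. The unrestricted marginals therefore differ by at most $(4d+2)\alpha\le2^{-4s}$.

**From Pairwise Marginals to the Count.** Fix $z$, and define on all records
$$\Phi=\Big(\sum_jY_j\mathbf 1[z_j=z]-\Lambda p(z)\mathbf 1[z_1=z]\Big)^2.$$
By (3), $\mathbb E_{\chi_V}\Phi\le d^22^{-k}$. The square expands into $(d+1)^2$ terms. Each depends on at most two attributes and has absolute value at most $2^{2s}$. Therefore
$$\mathbb E_Q\Phi\le d^22^{-k}+(d+1)^22^{-2s}\le2d^22^{-k}.$$

A record that decodes to $(z,v)$ with $v\ne p(z)$ has $\Phi\ge\Lambda^2/4=16d^2$. By Markov's inequality, such records have probability at most $\frac182^{-k}$ under $Q$. Finally,
$$Q(z_1=z)\ge2^{-k}-2^{-4s}\ge\tfrac782^{-k},$$
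so the decoding is $(z,p(z))$ with probability at least $\frac342^{-k}$. ∎
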